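# When Agents Ask Before They Act: Identifying Bayesian Beliefs from Follow-Up Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing a language model's stated probabilities with its decisions can refute a belief report. When the state is binary and utility is unknown, it cannot confirm one, because every increasing distortion of the belief passes. We show that the decision to ask a yes/no follow-up question closes this gap. We consider agents whose decisions respond one-to-one to their beliefs, who update as Bayesians under their own model, and who ask more often when a question has higher expected value. Utility, the cost of asking, choice noise and the agent's model of the answers are all unknown. Given a rich set of cases, including contexts of certainty, behavior determines beliefs over any finite state space up to one change of base rates. Under either of two standard forms of perturbed utility maximization, it determines them exactly. For a binary state and continuous behavior, three ordinal conditions characterize when such beliefs exist away from certainty. For a binary state with a constant cost of asking, noiseless monotone reports and regularity bounds, we estimate beliefs from $N$ single decisions at the minimax rate $N^{-1/3}$.

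## 1 Introduction

Suppose a medical agent built on a large language model (LLM) rarely asks its patients follow-up questions. It may be too sure of its diagnosis. It may instead be properly unsure, but reluctant to trouble the patient. The two faults call for different repairs. Yamin et al. (2026) use this example to motivate validated belief elicitation, and they give two utility-free tests that a reported belief must pass: conditional independence and cyclic monotonicity.

Those tests cannot settle the example. For a binary diagnosis they depend only on how the reports order the patients. An agent that says 70% whenever it believes 99% passes them, in any number of tasks, provided it preserves that order. Yamin et al. are explicit that passing falls short of showing that the agent holds the reported belief.

We reverse the intended inference and use the decision to ask as the instrument that measures the belief. A question spreads the current belief into two possible posteriors. Its value is the height of a chord above a convex function. Chords are straight in the agent's own probabilities, and almost every distortion of those probabilities bends them. We show that the bending is visible in choice frequencies even when the convex function and the choice noise are unknown. This yields three results.

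1. **Uniqueness.** Consider the Bayesian agents of Definition 1, observed on a rich set of cases that includes contexts of certainty. Their beliefs are identified up to a change of base rates, and this is sharp. If asking is a perturbed-utility choice, or if the agent correctly anticipates its own perturbed utility, beliefs are identified exactly (Definition 2 and Proposition 1). No genericity or ground-truth outcomes are needed.
2. **Existence.** For a binary state and continuous asking frequencies, three ordinal conditions are necessary and sufficient for such beliefs to exist on every range of cases bounded away from certainty (Proposition 2). The conditions need no belief report.
3. **Estimation.** For a binary state with a constant cost of asking, noiseless monotone reports and the regularity bounds of Section 4, beliefs depend Lipschitz-continuously on behavior. This gives the minimax rate $N^{-1/3}$. It also shows that an agent with a strongly convex regularizer loses utility of order at least $\varepsilon^2$ to conceal a distortion of size $\varepsilon$ (Propositions 3–5).

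## 2 Related Work

**Belief elicitation from LLMs:** Yamin et al. (2026) characterize when a report is consistent with a perturbed utility maximizer in a single decision. Later work fixes the numerical scale of belief by assumption. Smolin and Wilder (2026) fit a parametric latent belief on which verbal probabilities are assumed to be centered, and leave multi-step decisions for future work. Sun et al. (2026) read beliefs from switch points in threshold decisions. Andrews (2026) derives label-free coherence tests from representation theorems, using stated probabilities or priced claims. Here the scale is derived from behavior, and the agent need not adopt any stated payoff.

**Identifying beliefs without knowing utility:** Choices over acts cannot separate beliefs from state-dependent utility (Karni et al., 1983). Known remedies use actions that influence the state (Karni, 2011), random choice under different information sources (Lu, 2019), or a proxy with a known distribution in which the agent has no conditional stakes (Tsakas, 2023). These methods offer the agent a rich family of acts. We use one fixed diagnosis and one binary choice. The base-rate ambiguity in Proposition 1(a) is the classical one. What is new is that no other ambiguity survives, and that part (b) removes this one.

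**Demand for information:** Expressing the value of information as a Jensen gap is standard (see Frankel and Kamenica, 2019). Azrieli and Lehrer (2008) and Jakobsen (2021) axiomatize preferences over experiments with objectively given likelihoods. Dillenberger et al. (2014) recover subjective information from preferences over menus of lottery-valued acts. In each case the analyst starts with an objective probability scale. Our data contain none.

**Measurement theory:** Our proofs use Pexider's equation (Aczél, 1966) and additive conjoint measurement (Debreu, 1960; Wakker, 1989). Our closure condition and midpoint construction adapt the tradeoff idea of Wakker and Deneffe (1996). Noor and Yang (2026) use projective geometry to characterize updating rules. Lyu and Fu (2022) remove unknown monotone distortions from linear measurements of a latent vector. Their argument needs at least two latent dimensions, so it does not cover a binary state.

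## 3 Methodology

### 3.1 Decision-Theoretic Framework

Let $\Theta$ be a finite set of at least two states, and let $\Delta=\Delta(\Theta)$. A *case* is a triple of contexts $(x^-,x,x^+)$. In $x$ a yes/no question is available, and $x^-,x^+$ result from its two answers. Queries in separate context windows give two behavioral quantities:

- $q(x)$, the distribution of the agent's diagnosis when it must decide at once;
- $s(x^-,x,x^+)$, the probability that it asks the question when allowed to.

**Definition 1.** A map $b$ from contexts to $\Delta$ *rationalizes* $(q,s)$ if the following hold.

(i) $q(x)=Q(b(x))$ for a one-to-one function $Q$.

(ii) In each case, $b(x)=(1-\pi)b(x^-)+\pi b(x^+)$ for some $\pi\in[0,1]$.

(iii) In each case, $s=\Gamma(b(x),y)$, where
$$y=(1-\pi)V(b(x^-))+\pi V(b(x^+)).$$
Here $V:\Delta\to\mathbb R$ is continuous and strictly convex, and $\Gamma$ is strictly increasing in $y$ over the values that occur.

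The number $\pi$ is the agent's own probability of the answer yes. It may vary freely across cases and need not be correct. The function $V$ is the value of continuing with a given belief. The analyst knows none of $Q,\pi,V,\Gamma$. Two subclasses correspond to perturbed utility maximization at the two stages.

**Definition 2.** A rationalization is *additive* if $\Gamma(b,y)=G(y-U(b))$, with $G$ strictly increasing and $U$ continuous. It is *self-anticipating* if the diagnosis has $|\Theta|$ actions and
$$V(b)=\max_{p\in\Delta(\mathcal A)}\Big\{\sum_{j,\theta}p_j\,b_\theta\,u(j,\theta)-C(p)\Big\},$$
with maximizer $Q(b)$, for some utility $u$ and continuous strictly convex regularizer $C$.

**Example 1.** Suppose not asking is worth $V(b)$, and asking is worth $y$ minus a possibly state-dependent cost $\kappa\cdot b$. A logit, probit or KL-regularized choice between the two is additive, with $U(b)=V(b)+\kappa\cdot b$.

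**Example 2.** An agent may choose among the diagnoses and the question in one step, under a single regularizer. Its asking probability then has the form $\Gamma(b,y)$, but need not be additive. Subject to Definition 1, it is self-anticipating if it values a posterior by the perturbed utility of the ensuing $|\Theta|$-way diagnosis.

### 3.2 Testable Implications for Belief Identification

**Remark 1.** Let the state be binary, let $b$ be the belief of a perturbed utility maximizer, and let the report be $r=\psi(b)$ for an increasing bijection $\psi$ of $[0,1]$. Conditioning on $r$ is the same as conditioning on $b$. Binary cyclic monotonicity depends only on the order of beliefs (Yamin et al., 2026, Proposition 3). So $r$ passes both tests in every task. If $b$ satisfies (ii), then $r(x)$ lies between $r(x^-)$ and $r(x^+)$, so $r$ also obeys iterated expectation with suitably reported answer probabilities.

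**Certifying a report.** Call a belief map $r$ *rich* if, for all distinct $a,c\in\Delta$ and every $t$ strictly between them, some case has prior $t$ and posteriors $a,c$ under $r$. For a report, this is a support condition on observables. For each state $\theta$, fix a context that states $\theta$ outright. Call a belief map *anchored* if it gives $\theta$ probability one in that context.

**Proposition 1 (Identification of beliefs).** *Suppose $r$ and $b$ are anchored and rationalize the same $(q,s)$, and $r$ is rich.*

*(a) There are weights $m_\theta>0$ such that, in every context,*
$$b_\theta(x)=\frac{m_\theta\, r_\theta(x)}{\sum_{\theta'}m_{\theta'}\,r_{\theta'}(x)}.\tag{1}$$
*Conversely, every choice of positive weights in (1) gives an anchored rationalization.*

*(b) If both rationalizations are additive, or both are self-anticipating, then $b=r$.*

Take $r$ to be the elicited report and $b$ the agent's belief. Within either subclass, a rich anchored report that rationalizes behavior is the belief. Part (a) is already enough to detect the usual form of overconfidence. If $\operatorname{logit}b=\gamma\operatorname{logit}r+\beta$, then part (a) forces $\gamma=1$, and part (b) forces $\beta=0$.

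For intuition, take a binary state and Example 1 with a constant cost. Label contexts by any increasing function of the belief, and write $s(a,t,c)$ for the asking probability at prior label $t$ with posterior labels $a<c$. Find labels $a<t_1<t_2<c$ such that
$$s(a,t_1,t_2)=s(t_1,t_2,c).$$
The values of the questions $(a,t_2)$ and $(t_1,c)$ differ by an affine function of the belief. By the displayed equality, that function takes opposite values at $t_1$ and $t_2$. So the prior at which the two questions are asked equally often is exactly the midpoint of the two beliefs.

**Remark 2.** Proposition 1 separates overconfidence from the cost of asking. Suppose the true posteriors are rich, and consider anchored additive agents. An agent with incorrect beliefs cannot behave like one with correct beliefs, whatever their costs and utilities. Once rich beliefs are identified, so is the asking probability as a function of the prior and posteriors. Evaluating it at the true posteriors shows how often the agent would ask if only its beliefs were repaired.

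**Testing whether beliefs exist.** Proposition 1 presumes that the agent has Bayesian beliefs. For a binary state, this presumption can be tested without a report. Label each context by a number in $(0,1)$, such as the probability of a positive diagnosis. Suppose the asking probability is a continuous function $s(a,t,c)$ of the labels, defined for $0<a\le t\le c<1$ with $a<c$.

Call $L=(a,c)$ a *question*, and write $s_L(t)=s(a,t,c)$. Two questions *tie* at $t$ if they are asked equally often there. Four questions $(L_1,L_2,L_3,L_4)$ form a *rectangle* if there are priors $t'\ne t''$, strictly inside all four, such that:

- at $t'$, $L_1$ ties with $L_2$, and $L_3$ ties with $L_4$;
- at $t''$, $L_1$ ties with $L_3$, and $L_2$ ties with $L_4$.

Consider three conditions.

**(A1) Information has value.** For some function $s_0$, we have $s_L(t)\ge s_0(t)$, with equality exactly when $t$ is an endpoint of $L$.

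**(A2) Single crossing.** If $L\ne M$ and $s_L\ge s_M$ at two priors $t'<t''$ where both are defined, then $s_L>s_M$ on $(t',t'')$.

**(A3) Closure.** Let $(L_i)$ and $(M_i)$ be rectangles, and let $t$ lie strictly inside all eight questions. If $L_i$ ties with $M_i$ at $t$ for $i=1,2,3$, then $L_4$ ties with $M_4$ at $t$.

**Proposition 2 (Existence of Bayesian beliefs).** *A continuous $s$ satisfies (A1)–(A3) if and only if the following holds. For every nondegenerate compact interval $K\subset(0,1)$, there is an increasing homeomorphism $f:K\to[0,1]$ such that the beliefs $f(t)$ satisfy Definition 1(ii)–(iii) on all cases with labels in $K$.*

The conditions only compare asking frequencies at a common prior. Probabilities, their martingale property and expected continuation values all appear in the conclusion. Sending the endpoints of $K$ to $0$ and $1$ is a normalization.

## 4 Sampling Setup

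We now observe one decision per case. The state is binary, and the agent follows Example 1 with a constant cost, which we absorb into $G$. It reports $t$ when it believes $f(t)$, so truthful reporting means $f=\mathrm{id}$. For $\alpha\le\beta\le\gamma$ with $\alpha<\gamma$, define the Jensen gap
$$J_V(\alpha,\beta,\gamma)=\frac{(\gamma-\beta)V(\alpha)+(\beta-\alpha)V(\gamma)}{\gamma-\alpha}-V(\beta).$$
The asking probability is then
$$s(a,t,c)=G\big(J_V(f(a),f(t),f(c))\big).$$

**Agents.** Fix $\Lambda\ge2$. Call a function *regular* if all its difference quotients lie in $[1/\Lambda,\Lambda]$. The class $\mathcal M_\Lambda$ consists of triples $(f,V,G)$ in which $f:[0,1]\to[0,1]$ is regular and fixes $0$ and $1$, the derivative $V'$ is regular, and $G:[0,\Lambda/8]\to[0,1]$ is regular. The domain of $G$ contains every value of $J_V$.

**Cases.** Let $\nu$ be the sum of Lebesgue measure on $\{0<a<t<c<1\}$ and Lebesgue measure on its two faces $\{a=0\}$ and $\{c=1\}$. The faces hold questions with one conclusive answer. We draw $N$ independent report triples from a distribution $P$ with $dP/d\nu\in[1/\Lambda,\Lambda]$. For each, we record whether the agent asks.

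The symbol $\lesssim$ hides constants that depend only on $\Lambda$, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

## 5 Results

**Stability.** Agents that ask similarly must believe similarly, even if their preferences differ.

**Proposition 3 (Lipschitz stability).** *Any two members of $\mathcal M_\Lambda$, with belief maps $f,\tilde f$ and asking rules $s,\tilde s$, satisfy*
$$\|f-\tilde f\|_2\lesssim\|s-\tilde s\|_{L^2(P)}.$$

The proof compares questions at three priors. It differentiates along a direction that holds the value at the middle prior fixed, and then averages so that the unknown slope of the choice rule becomes a common factor.

**Estimation.** Stability turns a fit of the asking rule into an estimate of the belief.

**Proposition 4 (Minimax rate).** *Under the sampling scheme of Section 4,*
$$N^{-2/3}\lesssim\inf_{\hat f}\ \sup_{\mathcal M_\Lambda}\ \mathbb E\|\hat f-f\|_2^2\lesssim N^{-2/3}.$$
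*Least squares over a finite net attains the upper bound. The lower bound holds even if $V$ and $G$ are revealed to the estimator.*

Thus not knowing the utility, the cost and the regularizer changes the minimax risk by at most a constant factor.

**Deliberate misreporting.** A sophisticated agent can always imitate an agent that holds its reported belief. In the tests of Remark 1 this is free, because no action has to change. With follow-up questions it has a price.

**Proposition 5 (Cost of concealment).** *Let the agent belong to $\mathcal M_\Lambda$. Suppose that in each case $s$ maximizes $pJ_V-C(p)$ over $p\in[0,1]$, where $C$ includes the cost of asking and is $(1/\Lambda)$-strongly convex. Suppose the agent adopts another asking rule $p$, which lowers the $P$-average of this objective by $D$. If $p$ is within $L^2(P)$ distance $d$ of the rule of some truthful member of $\mathcal M_\Lambda$, then*
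$$\|f-\mathrm{id}\|_2\lesssim d+\sqrt D.$$

## 6 Discussion and Conclusions

Single decisions about a binary state reveal only the order of an agent's beliefs. For Bayesian agents observed on rich cases, decisions to seek information also reveal their scale. The follow-up question, which motivated belief elicitation in Yamin et al. (2026), therefore supplies the evidence needed to validate it.

The results have limits. They require the value of a question to pass through beliefs about the specified state, and they require diagnoses that separate beliefs. The finite-sample results assume noiseless reports and a constant cost, and we do not claim that the estimator is computationally efficient. We report no experiments. Whether current LLMs satisfy (A1)–(A3) is an empirical question. Their observed violations of iterated expectation do not decide it, because those violations concern what the models say.

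# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Tildes mark the objects in the rationalization by $r$. Write $\Delta^\circ$ for the relative interior of $\Delta$.

**Step 1: chords.** By (i), two contexts have the same $r$ exactly when they have the same $b$. By richness, every point of $\Delta$ is a value of $r$. Hence $b=\varphi\circ r$ for a one-to-one map $\varphi:\Delta\to\Delta$. By richness and (ii), $\varphi(t)$ lies strictly between $\varphi(a)$ and $\varphi(c)$ whenever $t$ lies strictly between $a$ and $c$.

Let $t$ lie strictly inside a segment $L=[a,c]$. Let $\tilde h_L(t)$ be the value at $t$ of the affine function on $L$ that agrees with $\tilde V$ at $a$ and $c$. Let $h_L(t)$ be the value at $\varphi(t)$ of the affine function on $[\varphi(a),\varphi(c)]$ that agrees with $V$ at its endpoints. A case realizing $(a,t,c)$ has
$$s=\tilde\Gamma(t,\tilde h_L(t))=\Gamma(\varphi(t),h_L(t)).$$
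Therefore $h_L(t)=\Psi_t(\tilde h_L(t))$, where $\Psi_t$ is strictly increasing and does not depend on $L$.

For $t\in\Delta^\circ$, let $H_t$ be the set of heights $\tilde h_L(t)$ over segments $L\subset\Delta^\circ$. Lengthening a segment strictly raises its height, and shrinking it to $t$ lowers the height continuously to $\tilde V(t)$. So $H_t$ is an open interval with lower endpoint $\tilde V(t)$.

**Step 2: interior beliefs.** Take distinct points $t_1,t_2,t_3$, in that order, strictly inside a segment $L_0\subset\Delta^\circ$. Write
$$t_2=(1-\lambda)t_1+\lambda t_3,\qquad \varphi(t_2)=(1-\mu)\varphi(t_1)+\mu\varphi(t_3),$$
with $\lambda,\mu\in(0,1)$.

On the line through $L_0$, the chord lies above $\tilde V$ inside $L_0$ and below it outside. Every nearby affine function is therefore the chord of a nearby segment $L\subset\Delta^\circ$. So $(y_1,y_3)=(\tilde h_L(t_1),\tilde h_L(t_3))$ fills an open box around its value at $L_0$. On this box,
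$$\Psi_{t_2}\big((1-\lambda)y_1+\lambda y_3\big)=(1-\mu)\Psi_{t_1}(y_1)+\mu\Psi_{t_3}(y_3).\tag{2}$$

Replacing $(y_1,y_3)$ by $(y_1+\lambda\delta,\,y_3-(1-\lambda)\delta)$ leaves the left side unchanged. Hence, for small $\delta$, the increment $\Psi_{t_1}(y_1+\lambda\delta)-\Psi_{t_1}(y_1)$ does not depend on $y_1$. It is then additive and monotone in $\delta$, and so linear.

Every pair $(t,y)$ with $y\in H_t$ can serve as $(t_1,y_1)$. Thus $\Psi_t$ is locally affine, and hence affine, on $H_t$. Write
$$\Psi_t(y)=\frac{y+k(t)}{m(t)},\qquad m(t)>0.$$
Comparing coefficients in (2) gives
$$1-\mu=(1-\lambda)\frac{m(t_1)}{m(t_2)},\qquad \mu=\lambda\frac{m(t_3)}{m(t_2)},\qquad k(t_2)=(1-\lambda)k(t_1)+\lambda k(t_3).$$
The last identity says that $k$ is affine on $\Delta^\circ$. Adding the first two shows that $m$ is affine. Substituting them into the formula for $\varphi(t_2)$ shows that $M=m\varphi$ is affine. Extend $k,m,M$ affinely to $\Delta$.

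**Step 3: all beliefs.** Fix $a\in\Delta$ and $t_2\in\Delta^\circ\setminus\{a\}$. Let $t_1=(1-\lambda)a+\lambda t_2$ and $\varphi(t_1)=(1-\mu)\varphi(a)+\mu\varphi(t_2)$, with $\lambda,\mu\in(0,1)$.

Consider the segments $L=[a,c]$ with $c\in\Delta^\circ$ beyond $t_2$. Their heights at $t_i$ lie in $H_{t_i}$, because moving $c$ outward and then $a$ slightly inward gives a higher chord over a segment in $\Delta^\circ$. As $c$ varies, $y=\tilde h_L(t_2)$ ranges over an interval, and
$$\frac{(1-\lambda)\tilde V(a)+\lambda y+k(t_1)}{m(t_1)}=(1-\mu)V(\varphi(a))+\mu\,\frac{y+k(t_2)}{m(t_2)}.$$
The coefficients of $y$ give $\mu=\lambda m(t_2)/m(t_1)$, and hence $1-\mu=(1-\lambda)m(a)/m(t_1)$. In particular $m(a)>0$. Substituting into the formula for $\varphi(t_1)$ and into the constant terms gives
$$m(a)\varphi(a)=M(a),\qquad m(a)V(\varphi(a))=\tilde V(a)+k(a).\tag{3}$$

Anchoring says that $\varphi$ fixes each vertex $e_\theta$. So $M(e_\theta)=m_\theta e_\theta$, where $m_\theta=m(e_\theta)>0$. This proves (1).

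**Step 4: the converse.** Given positive weights, let $m(t)=\sum_\theta m_\theta t_\theta$, and let $\varphi$ be the homeomorphism of $\Delta$ defined by (1). Set
$$Q=\tilde Q\circ\varphi^{-1},\qquad V(\varphi(t))=\frac{\tilde V(t)}{m(t)},\qquad \Gamma(\varphi(t),y)=\tilde\Gamma(t,m(t)y).$$
In each case, set $\pi=\tilde\pi\,m(r(x^+))/m(r(x))$. Direct substitution gives (ii) and $y=\tilde y/m(r(x))$, so $s$ is reproduced. Also $h_L(t)=\tilde h_L(t)/m(t)>V(\varphi(t))$, so $V$ is strictly convex. This proves (a).

**Step 5: additive rationalizations.** Here
$$G\big(h_L(t)-U(\varphi(t))\big)=\tilde G\big(\tilde h_L(t)-\tilde U(t)\big).$$
So a single function $\Psi$, independent of $t$, maps the second argument to the first. By Step 2, it has slope $1/m(t)$ on the open interval $H_t-\tilde U(t)$.

Fix $L\subset\Delta^\circ$ and $t$ strictly inside it. The number $\tilde h_L(t')-\tilde U(t')$ belongs to $H_{t'}-\tilde U(t')$ and is continuous in $t'\in L$. For $t'$ near $t$, the open intervals for $t$ and $t'$ therefore overlap, which forces $m(t')=m(t)$. The affine function $m$ is thus constant along every line. By (1), $b=r$.

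**Step 6: self-anticipating rationalizations.** Put $w_\theta(p)=\sum_jp_ju(j,\theta)-C(p)$, and define $\tilde w$ likewise. By (1) and (3),
$$\max_p\sum_\theta t_\theta\,m_\theta w_\theta(p)=\max_p\sum_\theta t_\theta\big(\tilde w_\theta(p)+k(e_\theta)\big).$$
Both maxima are attained at $p=Q(\varphi(t))=\tilde Q(t)$. The maximizer is unique, so this convex function of $t$ is differentiable on $\Delta^\circ$. Its supporting affine function at each $t\in\Delta^\circ$ is therefore unique. Consequently
$$m_\theta w_\theta(p)=\tilde w_\theta(p)+k(e_\theta)\quad\text{for all }\theta\text{ and all }p\in\tilde Q(\Delta^\circ).$$

Subtracting the equations for $\theta$ and $\theta'$ cancels $\tilde C$. It shows that $(m_\theta-m_{\theta'})C$ agrees with an affine function on $\tilde Q(\Delta^\circ)$. The map $\tilde Q$ is continuous and one-to-one between simplices of equal dimension, so this set has nonempty interior by invariance of domain. Strict convexity of $C$ forces $m_\theta=m_{\theta'}$. Hence $b=r$. ∎

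### A.2 Proof of Proposition 2

**Necessity.** Any finite configuration lies in some $K$. There, questions at a common prior are ranked by the heights of their chords. Strict convexity gives (A1). It also makes the chords of distinct questions distinct affine functions, which gives (A2).

The chords $\ell_i$ of a rectangle satisfy $\ell_1-\ell_2-\ell_3+\ell_4=0$ at two points, and hence identically. So at any prior the first three heights determine the fourth. This gives (A3).

**Sufficiency.** We use the following classical theorem (Debreu, 1960; Wakker, 1989, Theorem III.4.1).

> Let $F$ be continuous on a product of two open intervals and strictly increasing in each argument. Suppose that whenever $F(x_i,y_j)=F(x_i',y_j')$ for $(i,j)=(1,1),(1,2),(2,1)$, the same holds for $(2,2)$. Then $k(F(x,y))=k'(x)+k''(y)$ for continuous strictly increasing functions $k,k',k''$.

The hypothesis is the Reidemeister condition, which contains the hexagon condition used by Wakker as a special case.

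Let $\mathcal L_t=\{(a,c):0<a<t<c<1\}$, and let $\sigma_t(L)=s_L(t)$ on $\mathcal L_t$.

**Step 1: local additivity.** Suppose the interval $M$ is strictly contained in $L$. Then (A1) gives $s_L\ge s_M$ at the endpoints of $M$, and (A2) gives $s_L>s_M$ inside $M$. Thus the range $I_t$ of $\sigma_t$ is an open interval.

Let $t'<t<t''$. By (A2), the map $(\sigma_{t'},\sigma_{t''})$ is one-to-one on $\mathcal L_{t'}\cap\mathcal L_{t''}$. By invariance of domain, it is a homeomorphism onto an open set. On an open box in that set, write $\sigma_t=F(\sigma_{t'},\sigma_{t''})$. The function $F$ is continuous. It is strictly increasing in each argument by (A2), and it satisfies the Reidemeister condition by (A3). Hence, near each question in $\mathcal L_{t'}\cap\mathcal L_{t''}$,
$$k(\sigma_t)=k'(\sigma_{t'})+k''(\sigma_{t''}).\tag{4}$$

**Step 2: one scale at each prior.** Call a continuous strictly increasing function $k$ on an open subinterval of $I_t$ a *scale at $t$* if it has the following property. Each point of its domain has a neighborhood in which every quadruple satisfying
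$$k(z_1)+k(z_4)=k(z_2)+k(z_3)\tag{5}$$
equals $(\sigma_t(L_i))_{i\le4}$ for some rectangle in $\mathcal L_t$.

The functions in (4) are scales at their respective priors. Indeed, any two of the three terms in (4) are local coordinates on questions. The corners of a small coordinate box form a rectangle. On these corners the third term takes values $v,\ v+\delta,\ v+\epsilon,\ v+\delta+\epsilon$, where $v$ is arbitrary near a given value and $\delta,\epsilon$ are arbitrary small numbers.

Let $k$ and $\hat k$ be scales at $t$. Take a quadruple satisfying (5) close to a common point of their domains. Define $\hat z_4$ by (5) with $\hat k$ in place of $k$. Both quadruples come from rectangles, so (A3) gives $\hat z_4=z_4$. Taking $z_2=z_3$ shows that $\hat k\circ k^{-1}$ locally preserves midpoints. Being continuous, it is affine on the overlap.

By Step 1, the domains of scales cover the interval $I_t$. After positive affine adjustments, they therefore join into one scale $k_t$ on $I_t$. Put $X_t=k_t\circ\sigma_t$. Equation (4) now gives, locally,
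$$X_t=\alpha X_{t'}+\beta X_{t''}+\gamma,\qquad \alpha,\beta>0.\tag{6}$$
The coefficients are locally unique, because $X_{t'}$ and $X_{t''}$ are coordinates. They are therefore constant on the connected set $\mathcal L_{t'}\cap\mathcal L_{t''}$.

**Step 3: beliefs.** Fix $K=[t_0,t_1]$ and questions $L^0\subsetneq L^1$ in $\mathcal L^*=\mathcal L_{t_0}\cap\mathcal L_{t_1}$. For $t\in K$, normalize $k_t$ so that $X_t(L^0)=0$ and $X_t(L^1)=1$. For priors in $K$, equation (6) then has $\gamma=0$ and $\alpha+\beta=1$.

Define $f(t)$ by $X_t=(1-f(t))X_{t_0}+f(t)X_{t_1}$ on $\mathcal L^*$. Then $f(t_0)=0$, $f(t_1)=1$, and $0<f<1$ in between. Comparing coefficients in (6) on $\mathcal L^*$ gives
$$f(t)=\alpha f(t')+\beta f(t'').$$
Taking $t'=t_0$ shows that $f$ is strictly increasing. Together with (6), the same identity shows that each question $L$ whose interior meets $K$ has an affine function $\ell_L$ with
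$$X_t(L)=\ell_L(f(t))\quad\text{for }t\in K\text{ strictly inside }L.$$

Suppose $f$ omitted a value $v\in(0,1)$. Since $(X_{t_0},X_{t_1})$ has open image, there are $L,M\in\mathcal L^*$ for which $\ell_L-\ell_M$ vanishes only at $v$. The continuous function $s_L-s_M$ would then change sign on $K$ without vanishing, which is impossible. So $f$ is onto, and it is a homeomorphism.

**Step 4: the value function.** For $t\in K$, define $V(f(t))=\inf_{M\in\mathcal L_t}X_t(M)$. Let $L=(a,c)$ have both endpoints in $K$. We claim that $\ell_L(f(a))=V(f(a))$.

For $M\in\mathcal L_a$, (A1) gives $s_M(a)>s_L(a)$. Thus $s_M>s_L$ just to the right of $a$. Taking limits gives $X_a(M)=\ell_M(f(a))\ge\ell_L(f(a))$.

For the reverse inequality, let $M_\delta=(a-\delta,c)$. As $\delta\downarrow0$, we have $X_t(M_\delta)\to X_t(L)$ at every $t\in(a,c)$. Hence $\ell_{M_\delta}\to\ell_L$, and $X_a(M_\delta)\to\ell_L(f(a))$. This proves the claim, and the same argument applies at $c$.

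So $V$ is finite and $\ell_L$ is its chord. Since $I_t$ has no minimum, each chord lies strictly above $V$ between its endpoints. Hence $V$ is strictly convex.

Define $\Gamma(f(t),y)=k_t^{-1}(y)$ on the range of $k_t$, and $\Gamma(f(t),V(f(t)))=s_0(t)$. This function is strictly increasing in $y$ by (A1), and it reproduces $s$. To obtain continuity of $V$ at the endpoints, carry out the construction on a larger interval, restrict to $K$, and rescale $f$ affinely. ∎

### A.3 Proof of Proposition 3

We use two consequences of the regularity of $V'$. First, $J_V$ is $\Lambda$-Lipschitz in each argument. Second, if the line $\ell$ meets the graph of $V$ at $\alpha<\gamma$, then for every $\beta\in[0,1]$,
$$\ell(\beta)-V(\beta)=\tfrac12\,\omega\,(\beta-\alpha)(\gamma-\beta)\quad\text{for some }\omega\in[1/\Lambda,\Lambda].\tag{7}$$

**Step 1: reduction.** Let the two agents be $(f,V,G)$ and $(\tilde f,\tilde V,\tilde G)$. Extend $\tilde G$ to a regular bijection of $\mathbb R$. Put $\varphi=\tilde f\circ f^{-1}$ and $\Psi=\tilde G^{-1}\circ G$. Both have difference quotients in $[\Lambda^{-2},\Lambda^2]$. Define
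$$e(\alpha,\beta,\gamma)=\Psi\big(J_V(\alpha,\beta,\gamma)\big)-J_{\tilde V}\big(\varphi(\alpha),\varphi(\beta),\varphi(\gamma)\big),\qquad \eta=\|e\|_{L^2(\nu)}.$$
Changing variables by $f$ gives $\eta\lesssim\|s-\tilde s\|_{L^2(P)}$ and $\|f-\tilde f\|_2\lesssim\|\varphi-\mathrm{id}\|_2$. It therefore suffices to prove $\|\varphi-\mathrm{id}\|_2\lesssim\eta$.

With integrals over $0<\alpha<\beta<\gamma<1$, define the error at prior $\beta$ by
$$E(\beta)^2=\iint e(\alpha,\beta,\gamma)^2\,d\alpha\,d\gamma+\int e(0,\beta,\gamma)^2\,d\gamma+\int e(\alpha,\beta,1)^2\,d\alpha.$$
Then $\int_0^1E^2=\eta^2$. So every interval whose length is bounded below in terms of $\Lambda$ contains a point with $E(\beta)\lesssim\eta$. We call such a point *good*.

**Step 2: central beliefs.** Choose good points $b_1\in[0.1,0.2]$ and $b_3\in[0.8,0.9]$, and set $y_0=1/(50\Lambda)$. For $(y_1,y_3)\in(0,y_0)^2$, consider the line through $(b_1,V(b_1)+y_1)$ and $(b_3,V(b_3)+y_3)$.

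When $y_1=y_3=0$, equation (7) puts this line at least $0.04/\Lambda$ below $V$ at $0$ and at $1$. The perturbation raises it there by at most $1.5y_0=0.03/\Lambda$. So the line is a chord with endpoints $\alpha\in(0,b_1)$ and $\gamma\in(b_3,1)$. The map $(\alpha,\gamma)\mapsto(y_1,y_3)$ is one-to-one and Lipschitz. Hence, for $\beta\in[b_1,b_3]$,
$$\iint_{(0,y_0)^2}|e(\alpha,\beta,\gamma)|\,dy_1\,dy_3\lesssim E(\beta).\tag{8}$$

Write $\beta=(1-\lambda)b_1+\lambda b_3$ and $\varphi(\beta)=(1-\mu)\varphi(b_1)+\mu\varphi(b_3)$. Because chords are affine,
$$J_V(\alpha,\beta,\gamma)=(1-\lambda)y_1+\lambda y_3+k,\qquad k=J_V(b_1,\beta,b_3).$$
The second agent satisfies the same identity with $\mu$, its own gaps at $b_1$ and $b_3$, and a constant $\tilde k$. Abbreviating $e_\beta=e(\alpha,\beta,\gamma)$, we obtain
$$\Psi\big((1-\lambda)y_1+\lambda y_3+k\big)-(1-\mu)\Psi(y_1)-\mu\Psi(y_3)-\tilde k=e_\beta-(1-\mu)e_{b_1}-\mu e_{b_3}.\tag{9}$$

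Call $\rho$ a *test density* if it is a probability density on $\mathbb R$ that vanishes outside $(0,y_0)$ and has Lipschitz constant $\lesssim1$. Put $S(\rho)=\int\rho\,\Psi'$, which lies in $[\Lambda^{-2},\Lambda^2]$.

The operator $\mathcal D=\lambda\,\partial_{y_1}-(1-\lambda)\,\partial_{y_3}$ annihilates the first term of (9). For test densities $\rho_1,\rho_3$, multiply (9) by $\mathcal D[\rho_1(y_1)\rho_3(y_3)]$ and integrate. Integrating by parts on the left and applying (8) on the right gives
$$\big|(1-\lambda)\mu\,S(\rho_3)-\lambda(1-\mu)\,S(\rho_1)\big|\lesssim\eta+E(\beta).\tag{10}$$

Taking $\rho_1=\rho_3$ gives $|\mu-\lambda|\lesssim\eta+E(\beta)$. Let $A$ be the affine function that agrees with $\varphi$ at $b_1$ and $b_3$. Then
$$|\varphi(\beta)-A(\beta)|\lesssim\eta+E(\beta)\qquad\text{for }\beta\in[b_1,b_3].\tag{11}$$
Now apply (10) at a good $\beta\in[0.4,0.6]$. There $|\mu-\lambda|\lesssim\eta$, and $\lambda(1-\lambda)$ is bounded below. Hence all test densities satisfy
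$$|S(\rho_1)-S(\rho_3)|\lesssim\eta.\tag{12}$$

**Step 3: extreme beliefs.** Set $\delta=y_0/(2\Lambda)$. Choose good points $\beta_1\in[\frac12,\frac12+\delta]$ and $\beta_2\in[\frac12+2\delta,\frac12+3\delta]$. Fix $\alpha\in[0,0.2]$.

For $y\in(0,y_0/2)$, consider the line through $(\alpha,V(\alpha))$ and $(\beta_2,V(\beta_2)+y)$. By (7), it lies at least $0.16/\Lambda-3y>0$ below $V$ at $1$. So it is a chord $(\alpha,\gamma)$ with $\gamma\in(\beta_2,1)$. Redefine
$$\lambda=\frac{\beta_1-\alpha}{\beta_2-\alpha},\qquad \mu=\frac{\varphi(\beta_1)-\varphi(\alpha)}{\varphi(\beta_2)-\varphi(\alpha)},\qquad k=J_V(\alpha,\beta_1,\beta_2).$$
Then $\frac12\le\lambda<1$, and (7) gives $k\le\Lambda\delta=y_0/2$. As in (9), there is a constant $\tilde k$, independent of $y$, with
$$\Psi(\lambda y+k)-\mu\Psi(y)-\tilde k=e(\alpha,\beta_1,\gamma)-\mu\,e(\alpha,\beta_2,\gamma).$$

Let $\rho$ be the symmetric triangular density on $(0,y_0/2)$, and let $\rho^*$ be its image under $y\mapsto\lambda y+k$. Both are test densities. Multiply the last identity by $\rho'(y)$ and integrate. Since $y$ is an increasing Lipschitz function of $\gamma$,
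$$|\lambda S(\rho^*)-\mu S(\rho)|\lesssim R(\alpha):=\int_{\beta_2}^1\big(|e(\alpha,\beta_1,\gamma)|+|e(\alpha,\beta_2,\gamma)|\big)\,d\gamma.$$
By (12), it follows that $|\lambda-\mu|\lesssim\eta+R(\alpha)$.

Next, observe that
$$\varphi(\alpha)=\varphi(\beta_2)-\frac{\varphi(\beta_2)-\varphi(\beta_1)}{1-\mu},\qquad A(\alpha)=A(\beta_2)-\frac{A(\beta_2)-A(\beta_1)}{1-\lambda}.$$
Both denominators are at least $\delta/\Lambda^2$. Applying (11) at $\beta_1$ and $\beta_2$ therefore gives
$$|\varphi(\alpha)-A(\alpha)|\lesssim\eta+R(\alpha)\qquad\text{for }\alpha\in[0,0.2].\tag{13}$$

**Step 4: conclusion.** Since $\beta_1$ and $\beta_2$ are good, Cauchy–Schwarz gives $\int_0^{0.2}R^2\lesssim\eta^2$. The face term in $E$ gives $R(0)\lesssim\eta$. Because $\varphi(0)=0$, inequality (13) yields $|A(0)|\lesssim\eta$.

The mirror image of Step 3 gives the same bounds on $[0.8,1]$, including $|A(1)-1|\lesssim\eta$. Together with (11), these show that $\|\varphi-A\|_2\lesssim\eta$ and $\|A-\mathrm{id}\|_\infty\lesssim\eta$. ∎

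### A.4 Proof of Proposition 4

**Upper bound.** Normalize $V(0)=V'(0)=0$, which does not change $J_V$. Then $f,V,G$ are uniformly bounded, uniformly Lipschitz functions of one variable. The rule $s$ is Lipschitz in each of them with respect to the supremum norm. So the asking rules of $\mathcal M_\Lambda$ have an $\epsilon$-net $\mathcal N$ in that norm, drawn from the class, with $\log|\mathcal N|\lesssim1/\epsilon$.

Let $\hat s\in\mathcal N$ minimize the empirical squared error, and let $\hat f$ be its belief map. For responses in $[0,1]$, the oracle inequality for least squares over a finite class (Györfi et al., 2002, Theorem 7.1) gives
$$\mathbb E\|\hat s-s\|^2_{L^2(P)}\lesssim\min_{s'\in\mathcal N}\|s'-s\|^2_{L^2(P)}+\frac{1+\log|\mathcal N|}{N}\lesssim\epsilon^2+\frac1{N\epsilon}.$$
Take $\epsilon=N^{-1/3}$ and apply Proposition 3.

**Lower bound.** Fix $V(b)=b^2/2$ and $G(y)=1/4+y/\Lambda$, so that $s\in[1/4,3/8]$. Divide $[0,1]$ into $n$ equal intervals. Let $\psi_j$ be the tent function on interval $j$ with slopes $\pm1/2$. For $\omega\in\{0,1\}^n$, the map $f_\omega=\mathrm{id}+\sum_j\omega_j\psi_j$ is regular and fixes $0$ and $1$.

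Changing $\omega_j$ affects only cases in which $a$, $t$ or $c$ lies in the interior of interval $j$. These cases have probability $\lesssim1/n$, and on them $s$ changes by $\lesssim1/n$. The Kullback–Leibler divergence between the two sample laws is therefore $\lesssim N/n^3$. It is at most $1/2$ for a suitable $n$ of order $N^{1/3}$.

Each tent has squared norm $1/(48n^3)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk $\gtrsim n\cdot n^{-3}\gtrsim N^{-2/3}$. ∎

### A.5 Proof of Proposition 5

In each case the objective is $(1/\Lambda)$-strongly concave with maximizer $s$. Hence
$$D\ge\frac{1}{2\Lambda}\|p-s\|^2_{L^2(P)}.$$
Let $\tilde s$ be the truthful rule within distance $d$ of $p$. By Proposition 3,
$$\|f-\mathrm{id}\|_2\lesssim\|s-\tilde s\|_{L^2(P)}\le\sqrt{2\Lambda D}+d.\qquad∎$$
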